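\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mN}{\mathbf{N}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}
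\newcommand{\mX}{\mathbf{X}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}

\title{The Exact Worst-Case Decay of Corrections to Matrix Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a positive definite matrix $\mA$ is changed by a matrix $\mD$ of rank $k$, its square root changes by a matrix $\Delta$ of low numerical rank. Shmueli, Drineas and Avron proved a geometric decay bound for the singular values of $\Delta$, which becomes vacuous as the condition number of $\mA$ grows. We remove $\mA$ from the bound altogether and determine the worst case. With $x=r/k$, the supremum of $\sigma_r(\Delta)/\|\mD\|_2^{1/2}$ over all dimensions and all admissible $\mA$ and $\mD$ is
\[
(4\sqrt2+o(1))\,x^{-1/4}e^{-\pi\sqrt{x}}\qquad(x\to\infty),
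\]
uniformly in $k$. The upper bound has an explicit non-asymptotic form, and it covers singular matrices and indefinite perturbations. For positive semidefinite $\mD$ we also find the best possible factor in the geometric bound, which turns out not to depend on $\|\mD\|_2$. We close with consequences for polar factors and preconditioners.
\end{abstract}

\section{Introduction}

Whitening, Gaussian sampling and preconditioned optimization all work with the square root, or the inverse square root, of a matrix that is modified over time by terms of low rank. If $\mA$ is replaced by $\mB=\mA+\mD$, where $\mD$ has rank $k$, then the correction
\[
\Delta=\mB^{1/2}-\mA^{1/2}
\]
typically has full rank. Whether it can be stored cheaply depends on how fast its singular values decay.

The main theorem of \citet{SDA24} states that for positive definite $\mA$ and $\mB$,
\begin{equation}\label{eq:sda}
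\sigma_{j+kl}(\Delta)\le 4\exp\Big(-\frac{\pi^2 l}{\log(4\hat\kappa)}\Big)\sigma_j(\Delta),
\qquad
\hat\kappa=1+2\sqrt{\frac{\|\mA\|_2+\|\mD\|_2}{\lambda_{\min}(\mA)}}.
\end{equation}
The rank that this bound requires for a given accuracy tends to infinity as $\|\mA\|_2\to\infty$ or $\lambda_{\min}(\mA)\to0$. Both regimes are common: an accumulated Gram matrix grows, and a sample covariance matrix may be singular. This raises two questions. How much decay can be guaranteed with no information about $\mA$? And when the condition number is known, what is the best bound of the form (\ref{eq:sda})?

Our main result answers the first question. We prove an explicit bound that involves only the rank and the norm of $\mD$ (Theorem~\ref{thm:upper}). For example, rank $50k$ always suffices to approximate $\Delta$ to within $10^{-8}\|\mD\|_2^{1/2}$. We then construct examples that match the bound in its exponent, its algebraic factor and its leading constant (Theorem~\ref{thm:exact}):
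\[
\sup_{\mA,\mD}\frac{\sigma_r(\Delta)}{\|\mD\|_2^{1/2}}\sim4\sqrt2\,(r/k)^{-1/4}e^{-\pi\sqrt{r/k}}\qquad(r/k\to\infty).
\]
We answer the second question for $\mD\succeq0$. The optimal factor is a Zolotarev number that depends only on $l$ and the condition number $\kappa$ of $\mA$, and $\hat\kappa$ can be replaced by $\sqrt\kappa$ in Eq.~(\ref{eq:sda}) (Theorem~\ref{thm:geometric}). Like Eq.~(\ref{eq:sda}), these results concern the existence of low-rank corrections. We do not propose a new solver.

\subsection{Related Work}

The closest work is that of \citet{SDA24}, who derive Eq.~(\ref{eq:sda}) from the displacement rank bound of \citet{BT17} and characterize $\Delta$ by a Riccati equation. That equation is our starting point. \citet{FHL23} treat the case where $\mA$ is a multiple of the identity, and \citet{Ansari26} determines the exact rank of $\Delta$ for semidefinite $\mD$.

\citet{BCKS21} bound the error of low-rank updates of $f(\mA)$ by the error of rational approximation to $f$. The best error of degree $l$ for $\sqrt{t}$ on $[0,1]$ is asymptotic to $8e^{-\pi\sqrt{2l}}$ \citep{Stahl03}, so this approach gives
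\[
\sigma_{kl+1}(\Delta)=O\big(e^{-\pi\sqrt{2l}}\big)\max(\|\mA\|_2,\|\mB\|_2)^{1/2}.
\]
This is the better estimate when $\|\mA\|_2$ is comparable to $\|\mD\|_2$, but it is not uniform in $\mA$. Theorem~\ref{thm:exact} shows that uniformity costs exactly a factor $\sqrt2$ in the exponent.

Bounds that are uniform in $\mA$ come from operator theory. \citet{BKS75} proved that $\|\Delta\|_2\le\|\mD\|_2^{1/2}$. The extension of their inequality to all Schatten quasi-norms by \citet{Ricard18} implies that $\sigma_r(\Delta)/\|\mD\|_2^{1/2}$ decays faster than any power of $r/k$. Root-exponential upper bounds, with constants that depend on the coefficients, are known for operator Lyapunov and Riccati equations \citep{GK14,Stillfjord18}. They make a root-exponential rate natural here, but we know of no earlier determination of the sharp exponent for $\Delta$, or of the factor in front of it.

Several of our tools are borrowed. Compressing a matrix equation to an eigenspace of its solution is the idea behind balanced truncation \citep{Moore81}. The function $\Theta$ in Section~\ref{sec:upper} is the all-pass function associated with a Gramian, as in \citet{Glover84}. The eigenvalues in our examples follow the tapered exponential clustering familiar from rational approximation \citep{TNW21}. The rank count in Section~\ref{sec:geometric} is the ADI argument of \citet{Penzl00}.

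\section{Preliminaries}

\subsection{Notation and Basic Definitions}

Matrices are real and are written in bold, except for those denoted by Greek letters. Square roots are principal, $\preceq$ is the semidefinite order, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, padded with zeros. From here on, all constants in $O(\cdot)$ are absolute.

We often pass from positive numbers $s_i$ to $u_i=\log s_i$, and use the kernel
\[
K(u)=\frac1{2\cosh(u/2)},\qquad K(u_i-u_j)=\frac{\sqrt{s_is_j}}{s_i+s_j}.
\]
It satisfies $K(u)\le e^{-|u|/2}$ and $\int_\R K=\pi$. It is positive definite, since its Fourier transform is $\pi/\cosh(\pi\xi)$. For distinct $s_i>0$, the classical formula for the inverse of a Cauchy matrix reads
\begin{equation}\label{eq:cauchy}
\Big[\frac1{s_i+s_j}\Big]^{-1}=\Big[\frac{a_ia_j}{s_i+s_j}\Big],\qquad a_i=2s_i\prod_{j\ne i}\frac{s_i+s_j}{s_i-s_j}.
\end{equation}

For $\kappa>1$ and $l\ge1$, let $Z_l(\kappa)$ be the Zolotarev number of the intervals $[1,\sqrt\kappa]$ and $[-\sqrt\kappa,-1]$. By Zolotarev's solution \citep{Akhiezer90,Wachspress13}, there are points $1=s_0<p_1<s_1<\dots<p_l<s_l=\sqrt\kappa$ such that
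\begin{equation}\label{eq:zolo}
\rho(s)=\prod_{j=1}^l\frac{p_j-s}{p_j+s}\quad\text{satisfies}\quad
\max_{[1,\sqrt\kappa]}\rho^2=Z_l(\kappa),\quad \rho(s_i)=(-1)^i\sqrt{Z_l(\kappa)}.
\end{equation}
Moreover, $Z_l(\kappa)\le4\exp(-\pi^2l/\log(4\sqrt\kappa))$ \citep[Section 3]{BT17}.

\subsection{Compressing the Riccati Equation}

Suppose that $\mD=\alpha\mZ\mZ^\T$, where $\alpha=\pm1$ and $\mZ$ has $k$ columns. Operator monotonicity of the square root gives $\alpha\Delta\succeq0$. The next lemma lets us discard any eigenvalues of $\Delta$ that are not of interest, and then pass to a linear equation.

\begin{lem}\label{lem:compress}
Let $\mA\succ0$ and $\mB=\mA+\alpha\mZ\mZ^\T\succeq0$. Let the columns of $\mQ$ be an orthonormal basis of an invariant subspace of $\Delta$ on which $\Delta$ is nonsingular. Put $\mS=\mQ^\T\mA^{1/2}\mQ$, $\mX=\alpha\mQ^\T\Delta\mQ$ and $\hat\mZ=\mQ^\T\mZ$. Then
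\begin{equation}\label{eq:riccati}
\mS\mX+\mX\mS+\alpha\mX^2=\hat\mZ\hat\mZ^\T,
\end{equation}
and the matrices $\mC=\mX^{-1}+\alpha(2\mS)^{-1}$ and $\mW=\mX^{-1}\hat\mZ$ satisfy
\begin{equation}\label{eq:lyap}
\mS\mC+\mC\mS=\mW\mW^\T.
\end{equation}
\end{lem}

\begin{proof}
Expanding $(\mA^{1/2}+\Delta)^2=\mB$ gives $\mA^{1/2}\Delta+\Delta\mA^{1/2}+\Delta^2=\mD$. Multiply by $\alpha\mQ^\T$ on the left and $\mQ$ on the right, and use $\alpha\Delta\mQ=\mQ\mX$, to get Eq.~(\ref{eq:riccati}). Multiplying that equation by $\mX^{-1}$ on both sides gives Eq.~(\ref{eq:lyap}).
\end{proof}

\subsection{Problem Statement}

The ratio $\sigma_r(\Delta)/\sigma_1(\Delta)$ admits no nontrivial bound that is uniform in $\mA$, as we show in Section~\ref{sec:geometric}. The natural scale is instead $\|\mD\|_2^{1/2}$, the largest value that $\sigma_1(\Delta)$ can take for a perturbation of that norm.

\begin{problem}\label{prob}
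Determine the behavior of
\[
e_k(r)=\sup\frac{\sigma_r\big((\mA+\mD)^{1/2}-\mA^{1/2}\big)}{\|\mD\|_2^{1/2}},
\]
where the supremum is over symmetric matrices of any size with $\mA\succeq0$, $\mA+\mD\succeq0$ and $1\le\operatorname{rank}\mD\le k$.
\end{problem}

\section{Condition-Free Decay Bounds}

Define the decreasing function
\[
\psi(L)=\sqrt{32\pi/L}\;e^{-L},\qquad L>0.
\]
The following two theorems solve Problem~\ref{prob}.

\begin{thm}\label{thm:upper}
Let $\mA$ and $\mB=\mA+\mD$ be symmetric positive semidefinite, with $\operatorname{rank}\mD\le k$. For every $L>0$, the number of singular values of $\Delta=\mB^{1/2}-\mA^{1/2}$ that exceed $\psi(L)\|\mD\|_2^{1/2}$ is at most
\[
k\Big(\frac{L^2}{\pi^2}+\sqrt L+8\Big).
\]
\end{thm}

\begin{thm}\label{thm:exact}
As $x=r/k\to\infty$, uniformly in $k$,
\[
e_k(r)=4\sqrt2\;x^{-1/4}e^{-\pi\sqrt x}\,\big(1+O(x^{-1/6})\big).
\]
The same holds if the supremum is restricted to $\mA\succ0$ and $\mD\succeq0$.
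\end{thm}

The numerical example in the introduction is Theorem~\ref{thm:upper} with $L=19.25$.

\subsection{Upper Bound for Square Root Corrections}\label{sec:upper}

The plan is to write the number of large eigenvalues of $\Delta$ as an integral of $\log|\det\Theta|$, for a rational $k\times k$ matrix function $\Theta$, and to bound that integral by traces. We need three lemmas. The first turns a norm bound into a trace bound.

\begin{lem}\label{lem:mass}
Let $u_1,\dots,u_m\in\R$ and $\by_1,\dots,\by_m\in\R^k$ satisfy $[\by_i^\T\by_jK(u_i-u_j)]\preceq\mI$. For every closed interval $J$ of length $\ell$,
\[
\pi\sum_{u_i\in J}\|\by_i\|_2^2\le k(\ell+4\pi).
\]
\end{lem}

\begin{proof}
The matrix is a sum of $k$ positive semidefinite matrices, one for each coordinate, so it is enough to treat $k=1$. Passing to a principal submatrix and translating, we may assume that all $u_i$ lie in $J=[0,\ell]$.

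For finite measures write $\langle\mu,\nu\rangle=\iint K(u-t)\,d\mu(u)\,d\nu(t)$. Let $\mu=\sum_iy_i^2\delta_{u_i}$, and let $M$ be its total mass. Testing the hypothesis on the vector $(y_i)$ gives $\langle\mu,\mu\rangle\le M$. Let $\nu$ be Lebesgue measure on $J$ plus a point mass $\pi$ at each endpoint. For $u\ge0$ and $\phi=2\arctan e^{-u/2}\le\pi/2$ we have
\[
\int_u^\infty K=\phi\le\frac\pi2\sin\phi=\pi K(u).
\]
The point masses therefore make up for the two missing tails of $\int_\R K$, so $K*\nu\ge\pi$ on $J$. Also $\langle\nu,\nu\rangle\le\pi\ell+4\pi\cdot\frac\pi2+4\pi^2K(0)=\pi(\ell+4\pi)$. By the Cauchy--Schwarz inequality, $(\pi M)^2\le\langle\mu,\nu\rangle^2\le\pi M(\ell+4\pi)$.
\end{proof}

\begin{lem}\label{lem:det}
Let $\mF\in\R^{2k\times2k}$ be symmetric, with $k\times k$ blocks $\mF_{ij}$. If $\mE\in\R^{k\times k}$, $\|\mE\|_2\le1$ and $\omega\ge0$, then
\[
|\det(\mE-\omega\mF_{12})|\le(1+\omega/2)^k\,|\det(\mI+\ii\mF)|.
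\]
\end{lem}

\begin{proof}
Let $\mR=(\mI+\mF^2)^{-1/2}$, $\mN_1=[\mI_k\ \ 0]\mR$ and $\mN_2=[\mI_k\ \ 0]\mF\mR$. Since $\mN_1\mN_1^\T+\mN_2\mN_2^\T=\mI_k$, we can write $\|\mN_1\|_F=\sqrt k\cos\phi$ and $\|\mN_2\|_F=\sqrt k\sin\phi$. The matrix $\mN_3=[0\ \ \mE]\mR-\omega\mN_2$ satisfies $\|\mN_3\|_F\le\sqrt k(1+\omega\sin\phi)$, and
\[
\begin{bmatrix}\mN_1\\ \mN_3\end{bmatrix}=\begin{bmatrix}\mI_k&0\\-\omega\mF_{11}&\mE-\omega\mF_{12}\end{bmatrix}\mR.
\]
Apply Hadamard's inequality, and then the arithmetic-geometric mean inequality to each group of $k$ rows. This gives
\[
|\det(\mE-\omega\mF_{12})|\det\mR\le\big(\cos\phi\,(1+\omega\sin\phi)\big)^k\le(1+\omega/2)^k.
\]
Finally, $\det\mR=|\det(\mI+\ii\mF)|^{-1}$.
\end{proof}

\begin{lem}\label{lem:rotate}
Let $\mS\in\R^{m\times m}$ be positive definite and $\mU\in\R^{m\times2k}$. For $s>0$ put
\[
\mF(s)=\sqrt s\,\mU^\T\mS^{1/2}(\mS-s\mI)^{-1}\mU,\qquad
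\mH(s)=\sqrt s\,\mU^\T\mS^{1/2}(\mS+s\mI)^{-1}\mU.
\]
Then
\[
\int_0^\infty\log|\det(\mI+\ii\mF(s))|\,\frac{ds}s=\int_0^\infty\log\det(\mI+\mH(s))\,\frac{ds}s.
\]
\end{lem}

\begin{proof}
With $\mG=\mS^{1/4}\mU\mU^\T\mS^{1/4}$, consider the rational function
\[
g(p)=\det\big(\mI+p\,\mU^\T\mS^{1/2}(\mS+p^2\mI)^{-1}\mU\big)=\frac{\det(p^2\mI+p\mG+\mS)}{\det(p^2\mI+\mS)}.
\]
Testing on a null vector shows that each zero of the numerator or the denominator solves an equation $p^2+bp+c=0$ with $b\ge0$ and $c>0$. Hence $g$ has no zeros or poles in $\operatorname{Re}p>0$, and it has an analytic logarithm there that is real on the positive axis. Since $g(0)=g(\infty)=1$, this logarithm is bounded by a multiple of $|p|$ near $0$ and by a multiple of $1/|p|$ near infinity. On the imaginary axis it has only finitely many logarithmic singularities. Cauchy's theorem in the first quadrant now gives $\int_0^\infty\log g(\ii y)\,dy/y=\int_0^\infty\log g(y)\,dy/y$. Take real parts and put $s=y^2$.
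\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
d=2L/\pi,\qquad\epsilon=\psi(L)\sqrt d=8e^{-L}.
\]
By scaling, it is enough to bound the number $N$ of singular values of $\Delta$ that exceed $\epsilon$, under the assumption $\|\mD\|_2\le d$. Until the last step we assume that $\mD=\mZ\mZ^\T$. We may also assume that $\mA\succ0$, because adding a small enough positive multiple of $\mI$ to $\mA$ cannot decrease $N$, and that $N>k$.

\medskip\noindent\emph{Step 1: reduction.}
Apply Lemma~\ref{lem:compress} to the span of the $N$ leading eigenvectors of $\Delta$, with the basis chosen so that $\mS$ is diagonal. Then $\mX\succ\epsilon\mI$ and $(\mS+\mX)^2=\mS^2+\hat\mZ\hat\mZ^\T$, where $\|\hat\mZ\|_2^2\le d$.

Testing Eq.~(\ref{eq:riccati}) on an eigenvector of $\mX$ gives $\epsilon^2<d$. Thus $\psi(L)<1$, and so $L>1$. Testing it on an eigenvector of $\mS$ gives $\|\mS\|_2\le d/(2\epsilon)$, and taking its trace gives $2\tr(\mS\mX)\le kd$. The trace of $\mS+\mX$ is the nuclear norm of $[\mS\ \ \hat\mZ]$, so the triangle inequality gives $\tr\mX\le k\sqrt d$.

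Since $\mS^2+\hat\mZ\hat\mZ^\T\succ\epsilon^2\mI$, at most $k$ diagonal entries of $\mS$ are less than $\epsilon$. Delete the corresponding rows and columns of $\mS$ and $\mC$ and the corresponding rows of $\mW$, keeping the same names. We are left with $\mS=\diag(s_1,\dots,s_m)$, where $m\ge N-k$. Eq.~(\ref{eq:lyap}) still holds, and
\begin{equation}\label{eq:sandwich}
(2\mS)^{-1}\preceq\mC\preceq\epsilon^{-1}\mI+(2\mS)^{-1},\qquad s_i\ge\epsilon,\qquad u_i=\log s_i\in J_0=[-L,\,L+\log L].
\end{equation}

Let $\mP=\mC^{-1}$ and $\mV=\mP\mW$, so that $\mS\mP+\mP\mS=\mV\mV^\T$. If $\bv_i^\T$ and $\bw_i^\T$ are the rows of $\mV$ and $\mW$, then
\[
\mP_{ij}=\frac{\bv_i^\T\bv_j}{s_i+s_j},\qquad\mC_{ij}=\frac{\bw_i^\T\bw_j}{s_i+s_j}.
\]
Writing $[\,\cdot\,]_1$ for the retained principal submatrix, we have $\mP\preceq([\mX^{-1}]_1)^{-1}\preceq[\mX]_1$. Therefore
\begin{equation}\label{eq:traces}
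\sum_i\|\bv_i\|_2^2=2\tr(\mS\mP)\le kd,\qquad\sum_i\frac{\|\bv_i\|_2^2}{s_i}=2\tr\mP\le2k\sqrt d.
\end{equation}

\noindent\emph{Step 2: counting by an integral.}
Define $\Theta(s)=\mI_k-\mV^\T(\mS-s\mI)^{-1}\mW$. By Eq.~(\ref{eq:lyap}), $\mS-\mW\mV^\T=-\mC\mS\mC^{-1}$, and hence
\[
\det\Theta(s)=\frac{\det(\mS-\mW\mV^\T-s\mI)}{\det(\mS-s\mI)}=\prod_{i=1}^m\frac{s+s_i}{s-s_i}.
\]
Since $\int_0^\infty\log\big|\frac{s+1}{s-1}\big|\frac{ds}{s}=\frac{\pi^2}2$, we obtain
\begin{equation}\label{eq:count}
\frac{\pi^2m}2=\int_0^\infty\log|\det\Theta(s)|\,\frac{ds}s.
\end{equation}
The matrix $\Theta(0)$ is orthogonal, because
\[
\mW^\T\mS^{-1}\mV\mV^\T\mS^{-1}\mW=\mW^\T(\mP\mS^{-1}+\mS^{-1}\mP)\mW=\mV^\T\mS^{-1}\mW+\mW^\T\mS^{-1}\mV.
\]
Define $\mF$ and $\mH$ as in Lemma~\ref{lem:rotate}, with
\[
\mU=\big[\,2^{-1/2}(\mI+\mS^{-1})\mV\quad\ \epsilon^{1/2}\mS^{-1/2}\mW\,\big].
\]
The identity $\frac1{a-s}=\frac1{(s+1)a}+\frac s{s+1}\cdot\frac{1+1/a}{a-s}$ gives
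\[
\Theta(s)=\frac{s\mI+\Theta(0)}{s+1}-\omega(s)\mF_{12}(s),\qquad\omega(s)=\sqrt{\frac2\epsilon}\,\frac{\sqrt s}{s+1}.
\]
The first term has norm at most one, and $\omega(e^u)\le\frac12e^{(L-|u|)/2}$. Applying Lemmas~\ref{lem:det} and~\ref{lem:rotate} to Eq.~(\ref{eq:count}) yields
\begin{equation}\label{eq:master}
\frac{\pi^2m}2\le k\int_\R\log\Big(1+\tfrac14e^{(L-|u|)/2}\Big)du+\int_\R\log\det(\mI+\mH(e^u))\,du.
\end{equation}
Let $c=L/2-2\log2$. As $\log(1+e^t)=\max(t,0)+\log(1+e^{-|t|})$, the first integral equals
\begin{equation}\label{eq:first}
4\int_{-\infty}^c\log(1+e^t)\,dt\le2c^2+\frac{2\pi^2}3\le\frac{L^2}2-4L\log2+11.
\end{equation}

\noindent\emph{Step 3: the size of $\mU$.}
We have
\[
\pi\|\mU\|_F^2=\frac\pi2\sum_i\|\bv_i\|_2^2+\pi\sum_i\frac{\|\bv_i\|_2^2}{s_i}+\pi\sum_i\frac{\|\bv_i\|_2^2}{2s_i^2}+\pi\sum_i\frac{\epsilon\|\bw_i\|_2^2}{s_i}.
\]
By Eq.~(\ref{eq:traces}), the first two terms are at most $kL$ and $k\sqrt{8\pi L}$.

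For the third term, $\mP\preceq2\mS$ says that Lemma~\ref{lem:mass} applies to $\by_i=\bv_i/(\sqrt2s_i)$. The indices with $s_i\le\sqrt L$ thus contribute at most $k(L+\frac12\log L+4\pi)$. The others contribute at most $\pi kd/(2L)=k$, by Eq.~(\ref{eq:traces}).

For the fourth term, the upper bound on $\mC$ in Eq.~(\ref{eq:sandwich}) says that Lemma~\ref{lem:mass} applies to $\by_i=(s_i/\epsilon+1/2)^{-1/2}\bw_i$. The term equals $\pi\sum_i(1+\epsilon/(2s_i))\|\by_i\|_2^2$. Since $\epsilon/s_i=\int_0^\infty e^{-t}\,\mathbf 1[\epsilon\le s_i\le\epsilon e^t]\,dt$, it is at most
\[
k(2L+\log L+4\pi)+\frac k2\int_0^\infty e^{-t}(t+4\pi)\,dt=k\Big(2L+\log L+6\pi+\frac12\Big).
\]
Adding the four bounds, and using $\log L\le\frac34\sqrt L$ and $L>1$, we get
\[
\pi\|\mU\|_F^2\le kT,\qquad\text{where }T=4L+6.2\sqrt L+33\le44L.
\]

\noindent\emph{Step 4: the second integral.}
The matrix $\mH(e^u)$ is positive semidefinite of order $2k$, and its trace is $\sum_i(\mU\mU^\T)_{ii}K(u-u_i)$. Let $J$ be the interval $J_0$ extended by $2\log T$ on each side. Then
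\[
\int_\R\tr\mH(e^u)\,du\le kT,\qquad\int_{\R\setminus J}\tr\mH(e^u)\,du\le\frac4T\|\mU\|_F^2\le\frac{4k}\pi,
\]
and $|J|\le2L+3.75\sqrt L+4\log44$. For each eigenvalue $\lambda$ of $\mH(e^u)$, use $\log(1+\lambda)\le\log2+(\lambda-1)/2$ when $u\in J$, and $\log(1+\lambda)\le\lambda$ otherwise. This gives
\begin{equation}\label{eq:second}
\frac1k\int_\R\log\det(\mI+\mH(e^u))\,du\le(2\log2-1)|J|+\frac T2+\frac2\pi\le4L\log2+4.6\sqrt L+23.
\end{equation}
When Eqs.~(\ref{eq:first}) and~(\ref{eq:second}) are inserted in Eq.~(\ref{eq:master}), the terms linear in $L$ cancel. We conclude that
\[
N\le m+k\le k\,\frac{L^2+9.2\sqrt L+68}{\pi^2}+k\le k\Big(\frac{L^2}{\pi^2}+\sqrt L+8\Big).
\]

\noindent\emph{Step 5: general $\mD$.}
Split $\mD=\mD_+-\mD_-$ into its positive and negative parts. Their ranks add up to at most $k$, and their norms are at most $d$. With $\mM=\mA+\mD_+=\mB+\mD_-$,
\[
\Delta=(\mM^{1/2}-\mA^{1/2})-(\mM^{1/2}-\mB^{1/2}).
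\]
The case already proved applies to both terms. Removing their eigenvalues above $\epsilon$ changes $\Delta$ by a matrix of rank at most $k(L^2/\pi^2+\sqrt L+8)$. What remains is a difference of two matrices lying between $0$ and $\epsilon\mI$, so its norm is at most $\epsilon$.
\end{proof}

\subsection{Matching Lower Bound}

We now run the reduction backwards, starting from a Cauchy matrix. Let $q$ be a large integer, and put
\[
t_j=\pi\sqrt{2j},\qquad L=t_q,\qquad\delta=q^{-1/6}.
\]
For the $n=2(q-\lceil q^{1/3}\rceil)+1$ integers $i$ with $|i|\le q-\lceil q^{1/3}\rceil$, define
\[
u_i=\operatorname{sign}(i)\,(L-t_{q-|i|}),\qquad s_i=e^{u_i},\qquad h_i=\frac{\pi^2}{t_{q-|i|}}=O(\delta).
\]

\begin{lem}\label{lem:nodes}
If $f>0$ and $\log f$ is $2$-Lipschitz, then
\begin{equation}\label{eq:riemann}
\sum_ih_if(u_i)\le(1+O(\delta))\int_{-L}^Lf(u)\,du.
\end{equation}
Moreover, for every $i$,
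\begin{equation}\label{eq:product}
\prod_{j\ne i}\Big|\frac{s_i+s_j}{s_i-s_j}\Big|\le(1+O(\delta))\,\frac{h_i}{4\pi}\,e^{(L-|u_i|)/2}.
\end{equation}
\end{lem}

\begin{proof}
Attach to $u_i$ the interval of length $h_i$ that starts at $u_i$ and points away from the origin (to the left if $i=0$). Since $\pi^2/t_j\le t_j-t_{j-1}$, these intervals lie in $[-L,L]$ and have disjoint interiors. On the $i$th interval $f(u_i)\le e^{2h_i}f(u)$. This proves Eq.~(\ref{eq:riemann}).

For Eq.~(\ref{eq:product}) we may assume by symmetry that $i\le0$. Let $p=q+i$, so that $t_p=L-|u_i|$. We have $u_j=t_{q+j}-L$ for $j\le0$. For $j>0$, concavity of the square root gives $u_j\ge t_{q+j}-L>u_i$. The $j$th factor of the product is $\coth(|u_i-u_j|/2)$, so the product is at most
\[
\Pi=\prod_{1\le j\le2q,\ j\ne p}\coth\frac{|t_p-t_j|}2.
\]
On the strip $|\operatorname{Im}z|\le\pi/2$ consider
\[
\Phi(z)=\frac{\sin(z^2/(2\pi))}{(1+\cosh(z/2))\,b(z)},\qquad b(z)=\prod_{j=1}^{2q}\tanh\frac{z-t_j}2.
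\]
The sine vanishes at every $t_j$. With $\xi=\operatorname{Re}z$, its modulus is at most $\cosh(\xi/2)$, while $\operatorname{Re}\cosh(z/2)\ge\cosh(\xi/2)/\sqrt2$. Also $|b|\to1$ as $|\xi|\to\infty$. Hence $\Phi$ is analytic and bounded on the strip. On the boundary, $|b|=1$ and
\[
|1+\cosh(z/2)|^2\ge1+|\cosh(z/2)|^2=\cosh^2(\xi/2)+\tfrac12.
\]
The maximum principle for bounded functions on a strip gives $|\Phi|\le1$. At $z=t_p$ the derivative of the sine has modulus $t_p/\pi=\pi/h_i$, and $|b'(t_p)|=1/(2\Pi)$. So $|\Phi(t_p)|\le1$ reads
\[
\Pi\le\frac{h_i}{2\pi}\big(1+\cosh(t_p/2)\big)=\frac{h_i}{4\pi}e^{t_p/2}\big(1+e^{-t_p/2}\big)^2.
\]
Since $t_p\ge1/\delta$, the last factor is $1+O(\delta)$.
\end{proof}

\begin{lem}\label{lem:example}
Let $\mS=\diag(s_i)$. There is a nonzero $\bz\in\R^n$ such that
\[
\lambda_{\min}\big((\mS^2+\bz\bz^\T)^{1/2}-\mS\big)\ge(1-O(\delta))\,\psi(L)\,\|\bz\|_2.
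\]
\end{lem}

\begin{proof}
The matrix $\mM=[\sqrt{h_ih_j}K(u_i-u_j)]$ is similar to $[K(u_i-u_j)h_j]$, whose row sums are bounded by Eq.~(\ref{eq:riemann}). Hence $\mu=\max(\pi,\|\mM\|_2)$ equals $\pi(1+O(\delta))$. Put
\[
\gamma_i=2e^{-|u_i|}\le2s_i,\qquad v_i=\Big(\frac{(1-\delta)\gamma_is_ih_i}\mu\Big)^{1/2},\qquad\mP=\Big[\frac{v_iv_j}{s_i+s_j}\Big]\succ0.
\]
With $\Gamma=\diag(\gamma_i)$,
\begin{equation}\label{eq:margin}
\mP=\frac{1-\delta}\mu\,\Gamma^{1/2}\mM\Gamma^{1/2}\preceq2(1-\delta)\mS.
\end{equation}
By Eq.~(\ref{eq:cauchy}), $\mP^{-1}=[w_iw_j/(s_i+s_j)]$ with $w_i=a_i/v_i$. This is $\mM$ scaled on both sides by $\diag(w_i/\sqrt{s_ih_i})$, and Eq.~(\ref{eq:product}) gives
\[
\frac{w_i^2}{s_ih_i}\le(1+O(\delta))\,\frac{4\mu\,e^{L-|u_i|}}{16\pi^2\gamma_i}=(1+O(\delta))\frac{e^L}{8\pi}.
\]
Therefore $\lambda_{\min}(\mP)\ge(1-O(\delta))\,8e^{-L}$.

By Eq.~(\ref{eq:margin}) we can define
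\[
\mX=\big(\mP^{-1}-(2\mS)^{-1}\big)^{-1}=\mP+\mP(2\mS-\mP)^{-1}\mP\succeq\mP,\qquad\bz=\mX\bw.
\]
From $\mS\mX^{-1}+\mX^{-1}\mS+\mI=\bw\bw^\T$ we get $(\mS+\mX)^2=\mS^2+\bz\bz^\T$, so $\mX$ is the correction in the statement. It remains to bound $\bz$. Eq.~(\ref{eq:margin}) implies both $\mX\preceq\mP+\mP\mS^{-1}\mP/(2\delta)$ and $\mX\preceq\mP/\delta$. Hence
\[
\|\bz\|_2^2=2\tr(\mS\mX)+\tr\mX^2\le\sum_iv_i^2+\delta^{-1}\tr(\mS\mP\mS^{-1}\mP)+\delta^{-2}(\tr\mP)^2.
\]
Here
\[
\tr(\mS\mP\mS^{-1}\mP)=\sum_{i,j}\frac{s_i}{s_j}\frac{v_i^2v_j^2}{(s_i+s_j)^2}\le\Big(\sum_i\frac{v_i^2}{s_i}\Big)^2=(2\tr\mP)^2.
\]
Eq.~(\ref{eq:riemann}), applied to $e^{-|u|}$ and to $e^{u-|u|}$, gives $\tr\mP=O(1)$ and $\sum_iv_i^2\le(1+O(\delta))\frac2\pi(L+\frac12)$. Since $\delta^{-2}=O(\delta L)$, we obtain $\|\bz\|_2^2\le(1+O(\delta))\,2L/\pi$. The claim follows because $8e^{-L}=\psi(L)\sqrt{2L/\pi}$.
\end{proof}

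\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $L=\pi\sqrt x+O(x^{-1/6})$, then
\[
\psi(L)=4\sqrt2\,x^{-1/4}e^{-\pi\sqrt x}\big(1+O(x^{-1/6})\big).
\]
For the upper bound take $L=\pi\sqrt x-\pi x^{-1/4}$. Then
\[
L^2/\pi^2+\sqrt L+8\le x-(2-\sqrt\pi)x^{1/4}+O(1),
\]
which is less than $x$ for large $x$. Theorem~\ref{thm:upper} gives $e_k(r)\le\psi(L)$.

For the lower bound take the least $q$ for which $n\ge x$. Then $2q=x+O(x^{1/3})$, so $L=t_q=\pi\sqrt x+O(x^{-1/6})$ and $\delta=O(x^{-1/6})$. Let $\mA$ and $\mD$ be direct sums of $k$ copies of the matrices $\mS^2$ and $\bz\bz^\T$ of Lemma~\ref{lem:example}. Then $\mD$ has rank $k$ and $\|\mD\|_2^{1/2}=\|\bz\|_2$. All $kn\ge r$ singular values of $\Delta$ are at least $(1-O(\delta))\psi(L)\|\bz\|_2$.
\end{proof}

The construction shows where the factor $x^{-1/4}$ comes from. The squared norm of $\bz$ is shared among about $L\approx\pi\sqrt x$ scales of the spectrum, and this costs a factor $L^{-1/2}$.

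\subsection{Bound for Inverse Square Root Corrections}

\begin{cor}\label{cor:inverse}
Let $\mA$ and $\mB$ be positive definite, with $\operatorname{rank}(\mB-\mA)\le k$. For every $L>0$, at most $k(L^2/\pi^2+\sqrt L+8)$ singular values of $\mB^{-1/2}-\mA^{-1/2}$ exceed $\psi(L)\|\mB^{-1}-\mA^{-1}\|_2^{1/2}$. With this normalization, the worst case has the asymptotics of Theorem~\ref{thm:exact}.
\end{cor}

\begin{proof}
Since $\mB^{-1}-\mA^{-1}=\mA^{-1}(\mA-\mB)\mB^{-1}$, inversion is a bijection on such pairs. Apply Theorems~\ref{thm:upper} and~\ref{thm:exact} to the inverses.
\end{proof}

\section{The Optimal Geometric Decay Bound}\label{sec:geometric}

For a fixed condition number, a geometric bound eventually overtakes a root-exponential one. Lemma~\ref{lem:compress} also gives the optimal bound of this kind for updates. The reason is that Eq.~(\ref{eq:lyap}) has no coefficient involving $\mB$.

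\begin{thm}\label{thm:geometric}
Let $\mA\succ0$ have condition number at most $\kappa$, where $\kappa>1$, and let $\mD\succeq0$ have rank at most $k$. For all $j,l\ge1$,
\[
\sigma_{j+kl}(\Delta)\le Z_l(\kappa)\,\sigma_j(\Delta)\le4\exp\Big(-\frac{\pi^2l}{\log(4\sqrt\kappa)}\Big)\sigma_j(\Delta).
\]
For every $\kappa$, $k$ and $l$, the supremum of $\sigma_{1+kl}(\Delta)/\sigma_1(\Delta)$ over such pairs with $\mD\neq0$ equals $Z_l(\kappa)$. If instead $\mD\preceq0$ and $\mA+\mD\succeq0$, then $\sigma_{j+kl}(\Delta)\le2Z_l(\kappa)\sigma_j(\Delta)$.
\end{thm}

\begin{proof}
Scale so that the spectrum of $\mA$ lies in $[1,\kappa]$, and assume that $\sigma_{j+kl}(\Delta)>0$. Apply Lemma~\ref{lem:compress} to the span of the eigenvectors of $\alpha\Delta$ with indices $j,\dots,j+kl$. The compressed matrices have order $kl+1$, and the spectrum of $\mS$ lies in $[1,\sqrt\kappa]$. For a single factor $\rho_p(s)=(p-s)/(p+s)$, Eq.~(\ref{eq:lyap}) gives
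\[
\mC-\rho_p(\mS)\mC\rho_p(\mS)=2p\,(p\mI+\mS)^{-1}\mW\mW^\T(p\mI+\mS)^{-1}.
\]
By telescoping, $\mC-\rho(\mS)\mC\rho(\mS)$ has rank at most $kl$ for the function $\rho$ of Eq.~(\ref{eq:zolo}). Let $\bx$ be a unit vector in its kernel and put $\by=\rho(\mS)\bx$. Then $\bx^\T\mC\bx=\by^\T\mC\by$ and $\|\by\|_2^2\le Z_l(\kappa)$.

Suppose that $\alpha=1$. Since $|\rho|\le1$ on the positive axis, $\by^\T\mS^{-1}\by\le\bx^\T\mS^{-1}\bx$, and therefore
\[
\frac1{\sigma_j(\Delta)}\le\bx^\T\mX^{-1}\bx\le\by^\T\mX^{-1}\by\le\frac{Z_l(\kappa)}{\sigma_{j+kl}(\Delta)}.
\]
If $\alpha=-1$, then $\mS-\mX=\mQ^\T\mB^{1/2}\mQ\succeq0$. Hence $\frac12\mX^{-1}\preceq\mC\preceq\mX^{-1}$, and the middle inequality holds with an extra factor $2$.

For sharpness, take the points $s_i$ and $p_j$ of Eq.~(\ref{eq:zolo}). Because they interlace,
\[
g(s)=\frac{\prod_{j=1}^l(s+p_j)}{\prod_{i=0}^l(s+s_i)}=\sum_{i=0}^l\frac{c_i}{s+s_i}\quad\text{with all }c_i>0.
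\]
Since $\rho(-s)=1/\rho(s)$, we also have $\rho(s)g(s)=\sum_ic_i\rho(s_i)^{-1}/(s+s_i)$. Put $w_i=(c_i/g(s_i))^{1/2}$ and $\mG=[w_iw_j/(s_i+s_j)]$. Evaluating the two expansions at the points $s_i$ shows that $(c_i/w_i)_i$ and $(c_i/(w_i\rho(s_i)))_i$ are eigenvectors of $\mG$, with eigenvalues $1$ and $Z_l(\kappa)$.

The first eigenvector is positive and the second alternates in sign. The entries of $\mG$ are positive, and those of $\mG^{-1}$ have checkerboard signs by Eq.~(\ref{eq:cauchy}). By the Perron--Frobenius theorem, $1$ is the largest eigenvalue of $\mG$ and $Z_l(\kappa)$ is the smallest. For $\mA=\diag(s_i^2)$ and $\mD=\eta\bw\bw^\T$, differentiating the square root gives $\Delta/\eta\to\mG$ as $\eta\downarrow0$. For the direct sum of $k$ copies, $\sigma_{1+kl}(\Delta)/\sigma_1(\Delta)\to Z_l(\kappa)$.
\end{proof}

Since $\hat\kappa>2\sqrt\kappa$ when $\kappa$ is the condition number of $\mA$, the theorem improves Eq.~(\ref{eq:sda}) for every update. It also justifies the normalization in Problem~\ref{prob}. For fixed $l$ and $\kappa\to\infty$, the interval $[1,\sqrt\kappa]$ contains points arbitrarily far from all the $p_j$ on a logarithmic scale, so $Z_l(\kappa)\to1$. Thus no decay relative to $\sigma_1(\Delta)$ holds uniformly in $\mA$.

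\section{Applications}

We return to two of the settings considered by \citet{SDA24}. In both, let $r\ge k(L^2/\pi^2+\sqrt L+8)$ be an integer.

\subsection{Updating and Downdating a Polar Factor}

The positive polar factor of a data matrix $\mM$ is $(\mM^\T\mM)^{1/2}$. Appending or deleting a block $\mZ^\T$ of $k$ rows changes $\mM^\T\mM$ by $\pm\mZ\mZ^\T$. By Theorem~\ref{thm:upper}, the new factor is within $\psi(L)\|\mZ\|_2$, in spectral norm, of $(\mM^\T\mM)^{1/2}\pm\mU\mU^\T$ for some $\mU$ with $r$ columns. The error is relative to the rows that changed, however large or rank deficient $\mM$ is. If $\mU$ is obtained by truncating the eigendecomposition of the correction, the approximation lies between the old and the new factor in the semidefinite order. In particular it stays positive semidefinite after a downdate.

\subsection{Inverse Square Root Preconditioners}

Adaptive optimization methods maintain matrices $\mA_t=\lambda\mI+\sum_{i\le t}\mG_i\mG_i^\T$, where $\lambda>0$ and each $\mG_i$ has $k$ columns. Here $\|\mA_t^{-1}-\mA_{t-1}^{-1}\|_2\le1/\lambda$. Corollary~\ref{cor:inverse} gives a matrix $\mU_t$ with $r$ columns such that
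\[
\big\|\mA_t^{-1/2}-(\mA_{t-1}^{-1/2}-\mU_t\mU_t^\T)\big\|_2\le\psi(L)\,\lambda^{-1/2}.
\]
The rank needed for one step is therefore bounded independently of the dimension, the iteration count and the size of the gradients.

\end{document}
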